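# Asymptotically Exact Round Complexity of High-Dimensional Joint Semi-Symmetric Tensor PCA with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint semi-symmetric tensor PCA (JisstPCA) estimates a population factor shared by several collections of networks. It converges in one step when the signal is strong enough for a spectral initialization. We ask how far this signal requirement can be lowered by any procedure that, like JisstPCA, reads the data through trace products and weighted sums of networks. Computation between rounds is unlimited.

We consider the single-factor model with independent Gaussian noise, a fixed number of modalities, arbitrary ranks, and signals that dominate the operator norm of the noise. We find a sharp threshold above which a bounded number of rounds suffices. Below it, when the number $N$ of subjects is at most a constant times the number of nodes in each modality, we determine the minimum number of rounds up to a factor $1+o(1)$. Both statements assume a fixed relative distance from the threshold. For $M$ modalities with $p$ nodes, rank $r$ and signal strength $d$, the minimum is
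$$\sqrt{N^2p^2/d^4-2MNr^2}.$$
The lower bound uses no hardness conjecture. We also exhibit two modalities that each need polynomially many rounds alone, but only two rounds together.

## 1 Introduction

Imaging studies often record several networks for each subject, such as a functional and a structural connectome. Liu, Zheng, Zhang and Allen (2023) model these data as semi-symmetric tensors with a shared population factor. They estimate the factors by an alternating iteration, JisstPCA, and prove that one step from a good starting point reaches their statistical error bound.

Their guarantee for the starting point needs much more signal than the step itself. With $N$ subjects, $p$ nodes, rank $r$ and unit noise, the step needs $d\gtrsim\sqrt{p+N}$. The spectral initialization also needs $d\gtrsim\sqrt{p/r}\,N^{1/4}\sqrt{\log N}$.

Could a better update rule, or more iterations, close this gap? We study all procedures that access the data through the two operations of JisstPCA, and we compute how many iterations they need.

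### 1.1 Joint Semi-Symmetric Tensor PCA in Rounds

For a fixed number $M$ of modalities, we observe
$$\mathcal X_m=d_m\,P_m\circ u+\mathcal E_m\in\mathbb R^{p_m\times p_m\times N},\qquad m=1,\dots,M.\tag{1}$$
Here $u$ is a unit vector and $P_m=V_mV_m^\top$ is an orthogonal projection of rank $r_m\ge1$. All noise slices are independent and symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and 2 on it. For $M=2$ this is the single-factor model of Liu et al., with the noise law of their simulations. The strengths $d_m>0$ and the ranks are known.

A **round** consists of two queries, in this order.

1. Submit one symmetric matrix $A_m$ per modality, and receive the trace products $[\mathcal X_m;A_m]=(\langle(\mathcal X_m)_{::i},A_m\rangle)_{i\le N}$.
2. Submit a vector $w\in\mathbb R^N$, and receive the matrices $\mathcal X_m\times_3w=\sum_iw_i(\mathcal X_m)_{::i}$ for all $m$.

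Queries and the final estimate may be arbitrary randomized functions of earlier answers. An iteration of JisstPCA or Generalized JisstPCA costs one round. So does each power step used to compute the spectral initialization. With $N$ rounds one can read all the data.

The minimax risk of $T$-round procedures is
$$R(T)=\inf_{\hat u}\ \sup_{u,V_1,\dots,V_M}\mathbb E\sin^2\theta(\hat u,u).$$

**Main contributions:** Our results concern model (1), with growing dimensions and $d_m^2\gg p_m+N$. Section 2 gives two algorithms. Section 3 locates a sharp threshold between bounded and growing round complexity. At a fixed relative distance below it, and for $N=O(\min_mp_m)$, we show that $R(T)$ falls from 1 to 0 at an explicit value $T_*$. For larger $N$, the upper bound still holds and we prove a weaker lower bound. Complete proofs are in the Appendix.

### 1.2 Related Works

The model with $M=1$ is due to Weylandt and Michailidis (2022). Computational limits for related tensor models have been supported by hardness conjectures (Zhang and Xia, 2018) and low-degree calculations (Lyu and Xia, 2023; Fu and Sohn, 2026). Tabanelli et al. (2025) study how a spiked matrix helps message passing recover a coupled tensor.

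The closest unconditional results restrict access to the data or memory. Simchowitz, El Alaoui and Recht (2018) prove a logarithmic lower bound on matrix–vector products for spiked matrices. Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) characterize first-order methods with a fixed number of iterations. Dudeja and Hsu (2024) bound passes over tensor data under a memory constraint. A recent preprint (arXiv:2612.43030) studies the optimal number of vector-valued contractions in spherical tensor PCA.

Our rounds return entire matrices, and there is no memory constraint. To our knowledge, neither the order nor the leading constant of the resulting complexity was known.

We borrow several ideas. Orthogonalized queries and truncated likelihoods appear in the query and first-order lower bounds above. Trace initialization comes from Hopkins et al. (2016) and Anandkumar et al. (2017). We also use the resolvent flow of von Soosten and Warzel (2019) and the angular Gaussian envelope of Kent, Ganeiber and Mardia (2018). Our linear tilt is in the spirit of Eldan (2020). The main new step shows that the unknown part of a procedure's correlation with $u$ can be exploited only linearly.

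## 2 Algorithms

### 2.1 Notation and Orthogonalized Answers

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{Norm}(x)=x/\|x\|$. Matrices carry the Frobenius inner product. A *normalized GOE matrix* is a $p\times p$ noise slice divided by $\sqrt p$. Define
$$s_m=\frac{Np_m}{d_m^2},\qquad\tau_m=\frac{d_m^2r_m^2}{2p_m},\qquad s_*=\min_ms_m=s_{m_*},$$
$$F(s)=\sum_{m=1}^M\frac{\tau_m}{1-s/s_m}\qquad(s<s_*).$$
Informally, $P_m$ becomes visible in the spectrum of $\mathcal X_m\times_3w$ when $N\langle u,w\rangle^2$ exceeds $s_m$. The traces of the networks in modality $m$ supply $\tau_m$ units of this squared correlation.

Let $w_1,w_2,\dots$ and $A_{m,1},A_{m,2},\dots$ be the Gram–Schmidt orthonormalizations of the submitted queries. The new information in round $t$ consists of:

- $z^\circ_{m,t}$, the component of $[\mathcal X_m;A_{m,t}]/\sqrt2$ orthogonal to $w_1,\dots,w_{t-1}$;
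- $Y^\circ_{m,t}$, the component of $\mathcal X_m\times_3w_t/\sqrt{p_m}$ orthogonal to $A_{m,1},\dots,A_{m,t}$.

We extend these linearly to the spans of the queries:
$$\tilde z_m(A)=\sum_j\langle A,A_{m,j}\rangle z^\circ_{m,j},\qquad\tilde Y_m(w)=\sum_j\langle w,w_j\rangle Y^\circ_{m,j}.$$

### 2.2 Resolvent Iteration

The first algorithm replaces the eigenvector update of JisstPCA by a resolvent. Put $\varepsilon_0=\max_m(p_m+N)/d_m^2$ and $\eta=1/\log(1/\varepsilon_0)$. Random perturbations of size $\eta$ keep the orthogonalization well conditioned.

> **Algorithm 1.** Start with $q_0=0$ and $C_m=I$. In round $t=1,2,\dots$:
>
> 1. Submit $Q_m=\sqrt{\tau_m/p_m}\,(C_m+\eta W_m)$, where $W_m$ is a fresh normalized GOE matrix. Set $z=\sum_m\tilde z_m(Q_m)$.
> 2. Submit $\hat u_t=\mathrm{Norm}(\mathrm{Norm}(z)+\eta\chi)$, where $\chi\sim\mathcal N(0,I/N)$ is fresh.
> 3. Set $q_t=F(q_{t-1})$, $\gamma_m=q_t/s_m$ and $C_m=\big((1+\gamma_m)I-\sqrt{\gamma_m}\,\tilde Y_m(\hat u_t)\big)^{-1}$.

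We will show that $N\langle u,\hat u_t\rangle^2\approx q_t$. If $F$ has a fixed point, the iteration stalls there.

### 2.3 Exploration and the Final Step

The second algorithm continues from the stalled iterate. It builds a subspace correlated with $u$ without locating $u$ inside that subspace.

> **Algorithm 2.** Run Algorithm 1 for $t_0$ rounds and freeze $C_m$ and $\gamma_m$. Set $\rho_m=\sqrt{\tau_m/s_m}/(1-\gamma_m)$. In round $t_0+1$, submit only a uniformly random unit vector orthogonal to the earlier ones. In each later round $t+1$, submit the matrices $C_mY^\circ_{m,t}C_m$, followed by $w_{t+1}=\mathrm{Norm}(\sum_m\rho_mz^\circ_{m,t+1})$.

Both algorithms end in the same way.

> **Final step.** Given a subspace $\mathcal U$, maximize $x^\top\tilde Y_{m_*}(w)x$ over unit $w\in\mathcal U$ and unit $x$. Use one more round to return $\mathrm{Norm}([\mathcal X_{m_*};xx^\top])$.

After Algorithm 1, $\mathcal U$ is spanned by the last iterate, so the maximization is an eigenvector computation. After Algorithm 2, $\mathcal U$ is spanned by $\hat u_{t_0}$ and all $w_t$ with $t>t_0$. The maximization is then an exhaustive search.

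## 3 Theoretical Guarantees

### 3.1 Exact Round Complexity

All limits are along sequences satisfying the following assumption.

**Assumption 1** (SNR condition). $N\to\infty$, and for every $m$, $p_m\to\infty$ and $d_m^2/(p_m+N)\to\infty$.

This is the condition under which the error bounds in Theorem 2 of Liu et al. tend to zero. It omits their additional condition for initialization.

Define
$$\Delta=\max_{0\le s<s_*}\frac{s-F(s)}{s_*}.$$
When $\Delta>0$, let $s_0$ be the smallest nonnegative solution of $F(s)=s$, and put
$$T_*=(s_*-s_0)\big(1-F'(s_0)\big).$$
Convexity of $F$ gives
$$\Delta s_*\le T_*\le s_*-s_0,\qquad F'(s_0)\le1-\Delta.\tag{2}$$

**Theorem 1.** *Suppose that model (1) and Assumption 1 hold, and that $\liminf\Delta>0$. Fix $\epsilon\in(0,1)$.*

*(a) $R(\lfloor(1+\epsilon)T_*\rfloor)\to0$.*

*(b) If $N=O(\min_mp_m)$, then $R(\lfloor(1-\epsilon)T_*\rfloor)\to1$. Moreover, for independent uniformly distributed factors, any rank-$r_m$ projection $\hat P_m$ computed in this many rounds satisfies $\mathrm{tr}(\hat P_mP_m)/r_m\to0$ in probability.*

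Gaussian noise satisfies the sub-Gaussian assumption of Liu et al., so part (b) also bounds the worst case over their noise class.

**Proof sketch:** Let $\alpha_t=\sqrt N\langle u,w_t\rangle$, and let $\beta$ collect the signal amplitudes captured by the matrix queries. Each vector query gains one unit of squared correlation by chance. To leading order this gives $\|\alpha\|^2\le T+\|\beta\|^2$.

A procedure that knew $\alpha$ could obtain $\|\beta\|^2\approx F(\|\alpha\|^2)$. However, the part of $\alpha$ that it can know has squared norm at most $s_0$. Nonlinear functions of the remainder spread over too many directions for $O(T)$ queries to capture. Hence $F$ is replaced by its tangent at $s_0$:
$$\|\alpha\|^2\le T+s_0+F'(s_0)(\|\alpha\|^2-s_0).$$
Reaching $\|\alpha\|^2=s_*$ therefore takes $T_*$ rounds.

### 3.2 The Threshold in General Dimensions

Locating the threshold does not require $N=O(\min_mp_m)$.

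**Theorem 2.** *Suppose that model (1) and Assumption 1 hold.*

*(a) If $\Delta\le-g$ for a fixed $g\in(0,1]$, a polynomial-time procedure attains vanishing risk in $\lceil1/g\rceil+2$ rounds. If $\max_m\tau_m\ge25s_*$, two rounds suffice.*

*(b) If $\liminf\Delta>0$, then $R(T)\to1$ whenever $1\le T=o(s_*)$ and $T\log N=o(r_m\sqrt{p_m})$ for every $m$.*

In part (b) we have $s_*^2\ge\tau_{m_*}s_{m_*}\ge N/2$. It therefore covers every $T=o\big(\sqrt{\min(N,p_1,\dots,p_M)}/\log N\big)$.

### 3.3 Special Cases

**Corollary 1** (Equal modalities). *Let $p_m=p$, $r_m=r$ and $d_m=d$ in (1), and let Assumption 1 hold. Put*
$$d_c=\sqrt{p/r}\,\big(N/(2M)\big)^{1/4}.$$
*If $\liminf d/d_c>1$, a bounded number of rounds gives vanishing risk. If $\limsup d/d_c<1$ and $N=O(p)$, both conclusions of Theorem 1 hold with*
$$T_*=\sqrt{N^2p^2/d^4-2MNr^2}.$$

*Proof.* Write $\tau=\tau_m$ and $\kappa=(d/d_c)^4=4M\tau/s_*$. Then $\Delta\le1-\sqrt\kappa$, with equality for $\kappa\le4$. For $\kappa<1$, put $y=\sqrt{1-\kappa}$. We find $s_0=s_*(1-y)/2$ and $F'(s_0)=(1-y)/(1+y)$, so $T_*=s_*y$. ∎

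Thus the factor $\sqrt{\log N}$ in the initialization condition of Liu et al. can be removed, and for two modalities the best constant is $d_c=\sqrt{p/(2r)}\,N^{1/4}$. When $N=O(p)$, lowering $d$ below $d_c$ by any fixed percentage raises the cost to order $r\sqrt N$ rounds.

**Remark 1** (Integration can remove the barrier). Let $p_1=p_2=N=n$, and take
$$r_1=\lfloor n^{0.3}\rfloor,\qquad d_1^2=n^{1.15},\qquad r_2=1,\qquad d_2^2=n^{1.4}.$$
By Theorem 1, the first modality alone needs $(1+o(1))n^{0.85}$ rounds, and the second needs $(1+o(1))n^{0.6}$. Together they need only two, because $\tau_1\sim n^{0.75}/2\gg s_2$. The integrated condition of Liu et al. fails here by a polynomial factor, since $\max_mr_md_m^2\le n^{1.45}\ll n^{3/2}$.

## 4 Discussion

For model (1) with $N=O(\min_mp_m)$, our results give the price in rounds of any fixed improvement on the initialization threshold. Three limitations remain.

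First, we have not proved the matching lower bound when $N\gg\min_mp_m$. Second, we do not treat the critical window $\Delta\to0$ or models with several factors. Third, we count rounds rather than running time. The lower bounds do not exclude efficient algorithms that read every entry, and the procedure in Theorem 1(a) ends with a search exponential in the number of rounds.

## Appendix: Proof of Main Results

### A.1 Preliminaries

The letter $K$ denotes constants that may depend on $M$ and on fixed margins and constants in the hypotheses. "With high probability" means with probability tending to one.

Except in the two-round case of Theorem 2(a), we may assume $\tau_m\le25s_*$ for all $m$. In particular, $\Delta>0$ implies $F(0)<s_*$. Since $\tau_ms_m=Nr_m^2/2$, Assumption 1 gives
$$s_*\le\varepsilon_0\min(N,p_m),\qquad r_m^2\le50\varepsilon_0s_*,\qquad s_*\to\infty.\tag{3}$$
On $|s|\le(1-\epsilon)s_*$, we have $F\le Ks_*$, $F'\le K$ and $0\le F''\le K/s_*$.

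We use Gaussian concentration, which also holds for a Gaussian conditioned on a convex set (Caffarelli, 2000). We also use the bound $\|\mathcal E_m\|_{\rm op}=O_P(\sqrt{p_m+N})$ for the tensor operator norm (Tomioka and Suzuki, 2014). Set
$$S_m=d_mP_m/\sqrt2,\qquad\alpha_t=\sqrt N\langle u,w_t\rangle,\qquad\beta_{m,t}=\langle S_m,A_{m,t}\rangle.$$

**Lemma 1.** *The answers $z^\circ_{m,t},Y^\circ_{m,t}$ have the same joint law as the corresponding projections of*
$$z_{m,t}=\beta_{m,t}u+h_{m,t},\qquad Y_{m,t}=\frac{\alpha_t}{\sqrt{s_m}}P_m+W_{m,t},\tag{4}$$
*where the $h_{m,t}$ are fresh standard Gaussian vectors and the $W_{m,t}$ are fresh normalized GOE matrices.*

*Proof.* View $\mathcal E_m/\sqrt2$ as a standard Gaussian linear map from $\mathbb R^N$ to the symmetric matrices. Given the factors and the past, its block between the orthogonal complements of earlier queries is standard Gaussian. Each new answer reveals one row or column of this block. Induct on the queries. ∎

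### A.2 Resolvents and a Reference Distribution

In this subsection, $p\to\infty$, $P=VV^\top$ has rank $1\le r=o(p)$, and $\bar\gamma<1$ is fixed.

**Lemma 2.** *(a) Let $W_1,\dots,W_n$ be independent normalized GOE matrices, with $n=o(p)$. Put $W(a)=\sum_ja_jW_j$ and*
$$C(a,c)=\big((1+\|a\|^2)I-W(a)-cP\big)^{-1}.$$
*With high probability, uniformly over $\|a\|^2,\|b\|^2,|c|,|c'|\le\bar\gamma$,*
$$\|W(a)\|\le(2+o(1))\|a\|,\qquad0\prec C(a,c)\preceq KI,\qquad\Big\|V^\top C(a,c)V-\frac I{1-c}\Big\|=o(1).$$
*Over the same range,*
$$\frac1p\mathrm{tr}\big(C(a,c)C(b,c')\big)=\frac1{1-\langle a,b\rangle}+O_P\Big(\frac{r+\sqrt n}p\Big).\tag{5}$$

*(b) Let $B_\gamma$ be a symmetric matrix Brownian motion with $B_1$ a normalized GOE matrix. Put $C_\gamma=((1+\gamma)I-\gamma P-B_\gamma)^{-1}$. With high probability, $0\prec C_\gamma\preceq KI$ on $[0,\bar\gamma]$, and $dC=C\,dB\,C+D\,d\gamma$, where*
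$$\sup_{\gamma\le\bar\gamma}\Big(\|D_\gamma\|_F^2+|\mathrm{tr}\,C_\gamma-p|+|\log\det C_\gamma+p\gamma/2|\Big)=O_P(r).$$

*Proof.* **The stopped flow.** Allow $r=0$ for now, and stop $C_\gamma$ when its norm reaches a large constant. Write $\mathsf m=\mathrm{tr}\,C/p$ and $\ell=\log\det C+p\gamma/2$. Itô's formula, with $dB\,H\,dB=p^{-1}(\mathrm{tr}(H)I+H^\top)d\gamma$, gives
$$D=CPC+(\mathsf m-1)C^2+C^3/p,$$
$$d\ell=\mathrm{tr}(C\,dB)+\Big(\mathrm{tr}(CP)+\frac p2(\mathsf m-1)^2+\frac{\mathrm{tr}\,C^2}{2p}\Big)d\gamma.$$
The martingale part of $\mathsf m$ has quadratic variation $O(p^{-2})$. Grönwall's inequality gives $\sup|\mathsf m-1|=O_P((r+1)/p)$. It follows that $\sup\|D\|_F^2$ and $\sup|\ell|$ are $O_P(r+1)$.

By Lévy's maximal inequality, with high probability $B$ moves by at most $3\sqrt\delta$ in operator norm from the start of each cell of a fixed grid of mesh $\delta$. To exclude stopping, it therefore suffices to bound $C_\gamma^{-1}$ below by $I/K$ at grid points, with $K$ independent of $\delta$. For $r=0$, this follows from $\|B_\gamma\|\le2\sqrt\gamma+o_P(1)$. For $r\ge1$, it will follow from part (a) with $n=1$. This reduces (b) to (a).

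**Fixed $a,b$, with $c=c'=0$.** Run the $W_j$ as Brownian motions for time $\lambda\in[0,1]$. Let $H_\lambda$ be the normalized trace of the product of the two resulting flows. Their covariation contributes $(\langle a,b\rangle H_\lambda^2+O(1/p))\,d\lambda$. The other drift terms and the martingale part are $O_P(1/p)$. Since $H_0=1$, Grönwall's inequality gives
$$H(a,b):=H_1=(1-\langle a,b\rangle)^{-1}+O_P(1/p),\tag{6}$$
with constants independent of $a,b$.

**Uniformity.** Gaussian concentration and nets give $\sup_{\|a\|=1}\|W(a)\|\le2+o_P(1)$. Condition on this supremum being at most $2+(1-\sqrt{\bar\gamma})^2/2$. This event is convex and invariant under orthogonal conjugation. On it, $0\prec C(a,0)\preceq KI$.

The gradient of $H(a,b)$ in $(W_j)_j$ has Frobenius norm at most $K/\sqrt p$, and is $K/\sqrt p$-Lipschitz in $(a,b)$. Thus the centered process $H$ is sub-Gaussian at scale $K/p$. Its increments are sub-Gaussian at scale $K/p$ times the distance between parameters. Equation (6) identifies its mean up to $O(1/p)$. Dudley's inequality bounds its fluctuations uniformly by $O_P(\sqrt n/p)$.

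For a unit vector $x$, invariance gives $\mathbb E\,x^\top C(a,0)x=\mathbb EH(a,0)=1+O(1/p)$. This variable is sub-Gaussian at scale $K/\sqrt p$. Nets over $a$ and the range of $P$ have size $e^{o(p)}$, so $V^\top C(a,0)V=I+o_P(1)$ uniformly.

Finally, Woodbury's identity gives the operator bounds for $|c|\le\bar\gamma$. It also shows that $C(a,c)-C(a,0)$ has rank at most $r$ and bounded norm. This proves (5). ∎

For $C\succ0$, let $Z\in\mathbb R^{p\times r}$ have independent $\mathcal N(0,C)$ columns. The projection $Z(Z^\top Z)^{-1}Z^\top$ has density
$$\nu_C(VV^\top)=\det(C)^{-r/2}\det(V^\top C^{-1}V)^{-p/2}$$
with respect to the uniform law on rank-$r$ projections (Chikuse, 1990).

**Lemma 3.** *(a) The likelihood ratio of $\gamma P+B_\gamma$ to $B_\gamma$ at $Y$ is $\mathcal L=\exp(\frac p2\mathrm{tr}(PY)-\frac{pr\gamma}4)$. If $C=((1+\gamma)I-Y)^{-1}\succ0$, then*
$$\mathcal L\le e^{r\ell/2}\,\nu_C(P),\qquad\ell=\log\det C+p\gamma/2.$$

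*(b) Suppose $0\prec C\preceq KI$, $r^2+2\le k=o(p)$ and $|\mathrm{tr}\,C-p|\le\sqrt{pk}$. Fix orthonormal symmetric matrices $A_1,\dots,A_n$. If $P\sim\nu_C$, then with probability at least $1-e^{-2k}$,*
$$\sum_{j\le n}\Big\langle A_j,P-\frac rpC\Big\rangle^2\le\frac{K'k(n+k)}{p^2},$$
*where $K'$ depends only on $K$.*

*Proof.* For (a), use $\log\det(V^\top C^{-1}V)\le\mathrm{tr}(V^\top C^{-1}V)-r=\gamma r-\mathrm{tr}(PY)$.

For (b), fix a symmetric $r\times r$ matrix $G$ with $\|G\|\le1$. Let $\tilde Z$ be an independent copy of $Z$, and put $U=(Z+\tilde Z)/\sqrt2$ and $\tilde U=(Z-\tilde Z)/\sqrt2$. These are independent, and
$$ZGZ^\top-\tilde ZG\tilde Z^\top=UG\tilde U^\top+\tilde UGU^\top.$$
By Jensen's inequality, the $L^k$ norm of the vector $(\langle A_j,ZGZ^\top-\mathrm{tr}(G)C\rangle)_j$ is at most twice that of $(\langle A_jUG,\tilde U\rangle)_j$.

Given $U$, the latter vector is Gaussian, with $L^k$ norm at most
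$$K\Big(\sum_j\|A_jU\|_F^2\Big)^{1/2}+K\sqrt k\,\sup_A\|AU\|_F.$$
The supremum is over unit matrices in the span of the $A_j$. For each such $A$, we have $\|AU\|_F\le K\sqrt{r+x}$ with probability at least $1-e^{-x}$. Minkowski's inequality and a net therefore bound the unconditional $L^k$ norm by $K\sqrt{k(n+k)}$.

Apply Markov's inequality with a constant multiple of $k$, and take a union bound over a net of at most $5^{r^2}$ matrices $G$. With probability at least $1-e^{-3k}$, the vector has norm at most $K\|G\|\sqrt{k(n+k)}$ simultaneously for all $G$.

Now take $G=(Z^\top Z)^{-1}$. Concentration of Gaussian quadratic forms gives $\|pG-I\|\le K\sqrt{k/p}$ with probability at least $1-e^{-3k}$. Hence $\|G\|\le2/p$ and $|\mathrm{tr}\,G-r/p|\,\|C\|_F\le Kk/p$. ∎

### A.3 Proof of the Upper Bounds

We fix arbitrary factors and use representation (4). All estimates are uniform in the factors.

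#### The final step

Suppose that
$$\tilde Y_m(w)=\sqrt{N/s_m}\,\langle u,w\rangle P_m+W_m(a)+o_P(1)\tag{7}$$
in operator norm, uniformly over unit $w=\sum_ja_jw_j$. Here $W_m(a)=\sum_ja_jW_{m,j}$. Suppose also that, for a fixed $\delta>0$,
$$(1+\delta)^2s_*\le N\|\mathrm{proj}_{\mathcal U}u\|^2\le Ks_*.\tag{8}$$
We show that the final step is consistent when $O(s_*)$ rounds have been used.

Take $m=m_*$ and let $w$ point along the projection of $u$. The coefficient $\vartheta$ of $P_m$ in (7) is at least $1+\delta$. Fix $b\in((1+\delta)^{-1},1)$. Since $V^\top C(ba,0)V=I+o_P(1)$ and $b\vartheta\ge b(1+\delta)>1$, the matrix $(1+b^2)I-bW_m(a)-b\vartheta P_m$ has a negative eigenvalue.

The maximum in the final step is thus at least $b+1/b-o_P(1)$. At any feasible point, the objective is at most $K\|P_mx\|^2+2+o_P(1)$. So the maximizer has $\|P_mx\|^2$ bounded away from zero. Finally,
$$[\mathcal X_m;xx^\top]=d_m\|P_mx\|^2u+e,\qquad\|e\|\le\|\mathcal E_m\|_{\rm op}=o_P(d_m).\tag{9}$$

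#### Analysis of Algorithm 1

Consider a bounded number of rounds, with each resolvent formed at a value $q_t\le(1-\delta)s_*$. We prove inductively that (7) holds, that $\sqrt N\langle u,\hat u_t\rangle=\sqrt{q_t}+o_P(\sqrt{s_*})$, and that
$$\|C_m\|\le K,\qquad\frac{\|C_m\|_F^2}{p_m}=\frac{1+o_P(1)}{1-\gamma_m},\qquad V_m^\top C_mV_m=\frac{I+o_P(1)}{1-\gamma_m}.\tag{10}$$
Initially (10) holds exactly.

The perturbations ensure that, with high probability, each normalized query is at distance at least $\eta/K$ from the span of its predecessors. The Gram–Schmidt coefficients are therefore at most $\eta^{-K}$. By the induction hypothesis, the queries made so far satisfy
$$\|\beta_m\|\le\eta^{-K}\sqrt{\tau_m},\qquad\|\alpha\|\le\eta^{-K}\sqrt{s_*}.\tag{11}$$
Using (3) and $\eta^{-K}\sqrt{\varepsilon_0}\to0$, we obtain
$$\|z_{m,j}-z^\circ_{m,j}\|\le\eta^{-K}s_*/\sqrt N+O_P(1)=o_P(\sqrt{s_*}),$$
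$$\|Y_{m,j}-Y^\circ_{m,j}\|_F\le\eta^{-K}r_m/\sqrt{p_m}+O_P(p_m^{-1/2})=o_P(1).$$

By (10), both $\sum_m\langle Q_m,S_m\rangle$ and $\sum_m\|Q_m\|_F^2$ equal $(1+o_P(1))q_t$. Hence
$$z=(1+o_P(1))q_tu+(1+o_P(1))\sqrt{q_t}\,h+o_P(\sqrt{q_ts_*}),$$
where $h$ is a unit linear combination of boundedly many $h_{m,j}$. Uniformly over such combinations, $\|h\|=(1+o_P(1))\sqrt N$ and $\langle h,u\rangle=O_P(1)$. This proves the claim about $\hat u_t$. The bound on $Y_{m,t}-Y^\circ_{m,t}$ then gives (7), and Lemma 2(a) gives (10) for the next round.

#### Proof of Theorem 2(a)

First suppose $\tau_m\ge25s_*$ for some $m$. Then $\tau_m\to\infty$ when $m$ maximizes $\tau_m$, since $\tau_m^2\ge s_*\tau_{m_*}\ge N/2$. Submit $I/\sqrt{p_m}$ to receive a multiple of $\sqrt{\tau_m}u+h$, and submit its normalization $w$. Since $s_*=o(N)$,
$$\vartheta:=\sqrt{N/s_*}\,\langle u,w\rangle\ge5-o_P(1).$$
The traceless parts of all noise slices are independent of $w$. Up to a multiple of the identity, $\mathcal X_{m_*}\times_3w/\sqrt{p_{m_*}}$ is therefore $\vartheta P_{m_*}$ plus a matrix of norm $2+o_P(1)$. Its top eigenvector satisfies $\|P_{m_*}x\|^2\ge1-4/\vartheta-o_P(1)$. Equation (9) finishes the proof in a second round.

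Otherwise run Algorithm 1. We have $F(s)\ge s+gs_*$ on $[0,s_*)$. Within $\lceil1/g\rceil$ rounds, $F(q_{t-1})$ exceeds $\bar q=(1-g/2)s_*$.

In the first such round, set $q_t=\bar q$ and use
$$\hat u_t=\mathrm{Norm}\big(c\,\mathrm{Norm}(z)+(\sqrt{1-c^2}+\eta)\chi\big),\qquad c=\sqrt{\bar q/F(q_{t-1})}.$$
The preceding analysis still applies. Steps 1 and 2 of the next round give squared correlation $F(\bar q)+o_P(s_*)$, where $(1+g/2)s_*\le F(\bar q)\le Ks_*$. Thus (8) holds, and the final step succeeds. ∎

#### Proof of Theorem 1(a)

Fix a small $\delta>0$. By (2), a bounded $t_0$ gives $q:=q_{t_0}\in[s_0-\delta s_*,s_0]$. Run Algorithm 2 with $n=\lfloor(1+\epsilon)T_*\rfloor-t_0-1$ further rounds. Put $\rho^2=\sum_m\rho_m^2=F'(q)\le1-\Delta$.

For one modality, let $\Pi$ project onto its previous matrix queries. For now, stop if $\sum_{t>t_0}\alpha_t^2$ exceeds $K_1s_*$, or if $\|\Pi P_m\|_F$ exceeds $\varepsilon_0^{1/4}$ for some $m$. Here $K_1$ is a large constant.

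The next matrix query is proportional to $\mathcal MY_{m,t}$, where $\mathcal MH=\Pi^\perp(C_m(\Pi^\perp H)C_m)$. The operator $\mathcal M$ is bounded and is determined before $W_{m,t}$. By (10),
$$\|\mathcal M\|_{\rm HS}^2=\tfrac12\|C_m\|_F^4+O(p_m+n),\qquad\langle P_m,\mathcal MP_m\rangle=\frac{(1+o_P(1))r_m}{(1-\gamma_m)^2}.$$
The signal contributes only $O(\sqrt{r_m})$ to $\|\mathcal MY_{m,t}\|_F$. Gaussian concentration thus shows that this norm is $(1+o_P(1))\sqrt{p_m}/(1-\gamma_m)$, uniformly in $t$. Also, $\langle P_m,\mathcal MW_{m,t}\rangle$ has conditional variance at most $Kr_m/p_m$. Consequently,
$$\sum_t(\beta_{m,t+1}-\rho_m\alpha_t)^2=o_P(\rho_m^2s_*)+O_P(n\tau_m/p_m)=o_P(\tau_m).\tag{12}$$

Let $u^\perp$ be the component of $u$ orthogonal to the previous vector queries, so that $\|u^\perp\|=1-o(1)$. Normalizing $\sum_m\rho_mz^\circ_{m,t+1}$ gives, uniformly in $t$,
$$\alpha_{t+1}=(1+o_P(1))\Big(\|u^\perp\|^2\sum_m\frac{\rho_m}\rho\beta_{m,t+1}+\|u^\perp\|\xi_{t+1}\Big),$$
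with independent standard Gaussian $\xi_{t+1}$. The first random query has $\alpha_{t_0+1}=O_P(1)$.

It follows that $\alpha_{t+1}=\rho\alpha_t+\xi_{t+1}+e_{t+1}$, with $\|e\|=o_P(\sqrt{s_*})$. Solving this recursion multiplies the error norm by at most $(1-\rho)^{-1}$. The unperturbed autoregression has squared norm $n/(1-\rho^2)+o_P(s_*)$.

These estimates include the stopping step, so the first stopping rule does not fire for large $K_1$. By (11) and (12), $\|\Pi P_m\|_F^2=2\|\beta_m\|^2/d_m^2\le\eta^{-K}r_m^2/p_m$. So the second rule does not fire either. Therefore
$$N\|\mathrm{proj}_{\mathcal U}u\|^2=q+\frac n{1-F'(q)}+o_P(s_*)\ge s_*+\epsilon(s_*-s_0)-K\delta s_*-o_P(s_*).$$
By (2), this gives (8) for small $\delta$.

It remains to check (7). The removed signal components contribute at most $\|\alpha\|\varepsilon_0^{1/4}/\sqrt{s_m}=o(1)$. The removed noise coefficients $\langle A_{m,i},W_{m,j}\rangle$, $i\le j$, are independent $\mathcal N(0,2/p_m)$ variables. Their triangular array has operator norm $O_P(\sqrt{n/p_m})=o_P(1)$. ∎

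### A.4 Proof of the Lower Bounds

Give the factors independent uniform priors, and fix a deterministic procedure. We let it observe the unprojected variables (4), which can only help. We may assume that every round contains new orthonormal queries.

Append a round that submits the outputs $\hat P_m$ and $\hat u$, and now let $T\le s_*$ be the total number of rounds. We will choose budgets $\bar s,\bar b$ of order $s_*$ such that, for a fixed $c>0$,
$$\bar s\le(1-c)s_*,\qquad T+\bar b\le\bar s-cs_*.\tag{13}$$
Let $\sigma$ be the first $t$ with $\|\alpha_{\le t}\|^2>\bar s$ or $\|\beta_{\le t}\|^2>\bar b$, and set $\sigma=T$ if there is none. Here $\beta$ collects all modalities.

If neither budget is exceeded, then
$$\langle u,\hat u\rangle^2\le\bar s/N\to0,\qquad\big(\mathrm{tr}(\hat P_mP_m)/r_m\big)^2\le2\bar b/(d_m^2r_m)\to0.$$
By the next lemma, it suffices to prove
$$\mathbb P(\|\beta_{\le\sigma}\|^2>\bar b)\to0.\tag{14}$$

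#### Bounds for the population factor

**Lemma 4.** *Under (13), with high probability there is no $t\le T$ with $\|\beta_{\le t}\|^2\le\bar b$ and $\|\alpha_{\le t}\|^2>\bar s$.*

*Proof.* Condition on all $P_m$ and $W_{m,t}$. Let $\mathbf Z$ be a Brownian motion in $\mathbb R^N$ with drift $u$. Realize the vectors $\beta_{m,t}z_{m,t}$ as its successive increments over intervals of length $\beta_{m,t}^2$. Use spare noise when $\beta_{m,t}=0$.

Reveal the path on $[0,\bar b]$, together with $\alpha_0=\sqrt N\langle u,w_0\rangle$, where $w_0=\mathrm{Norm}(\mathbf Z(\bar b))$. Then $\alpha_0^2=\bar b+o_P(s_*)$, and the component of $u$ orthogonal to $w_0$ is uniform on a sphere.

While $\|\beta_{\le t}\|^2\le\bar b$, the query $w_t$ is a function of the revealed information and $\alpha_{<t}$. Adaptively chosen orthonormal coordinates of a uniform spherical vector have the same law as fixed coordinates. Hence $\|\alpha_{\le t}\|^2\le\bar b+T+o_P(s_*)$ for all such $t$. ∎

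#### Bounds for the network factors

For $a\in\mathbb R^t$ with $\|a\|^2\le\bar s$, define $\phi(a)=(\phi_m(a))_m$ by
$$\phi_m(a)=\sqrt{\frac{\tau_m}{p_m}}\Big(\Big(1+\frac{\|a\|^2}{s_m}\Big)I-\frac1{\sqrt{s_m}}\sum_{j\le t}a_jY_{m,j}\Big)^{-1}.$$
Set it to zero if the inverse does not exist. This map depends only on the answers. Equations (3) and (5) give, uniformly over such $a,b\in\mathbb R^{\sigma-1}$,
$$\langle\phi(a),\phi(b)\rangle=F(\langle a,b\rangle)+o_P(\sqrt{s_*}).\tag{15}$$
Write $\Pi_t\phi=(\langle A_{m,j},\phi_m\rangle)_{m,\,j\le t}$, so that $\Pi_t$ is a contraction. Put
$$\hat\beta_{m,t}(a)=\langle A_{m,t},\phi_m(a_{<t})\rangle,\qquad\hat\beta=\hat\beta(\alpha).$$

**Lemma 5.** *Suppose $\Delta>0$ and (13) holds.*

*(a) $\max_{t\le\sigma}\|\hat\beta_{\le t}-\Pi_t\phi(\alpha_{<t})\|^2=o_P(s_*)$.*

*(b) If $N=O(\min_mp_m)$, then $\|\beta_{\le\sigma}-\hat\beta_{\le\sigma}\|^2=o_P(s_*)$.*

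*(c) If $T\log N=o(r_m\sqrt{p_m})$ for every $m$, then $\|\beta_{\le\sigma}\|^2\le F(\bar s)+o_P(s_*)$.*

*Proof.* Treat one modality at a time, dropping its index except in $s_m$. Let $\mathbf Y_\gamma=\gamma P+B_\gamma$ and $\gamma_t=\|\alpha_{\le t}\|^2/s_m$. Realize $\alpha_tY_t/\sqrt{s_m}$ as $\mathbf Y_{\gamma_t}-\mathbf Y_{\gamma_{t-1}}$, with spare noise when $\alpha_t=0$.

Include the factors and all other noise in the initial sigma-field of $B$. Then $\gamma_t$ is a stopping time, $A_t$ is known at time $\gamma_{t-1}$, and $\phi(\alpha_{\le t})=\sqrt{\tau/p}\,C_{\gamma_t}$. Put $\bar C=C_{\bar s/s_m}$ and $\bar\phi=\sqrt{\tau/p}\,\bar C$.

**(a)** Use the stopped flow of Lemma 2(b). The martingale part of $\langle A_j,C_\gamma\rangle$ after time $\gamma_{j-1}$ has quadratic variation at most $K/p$. For the drift, Bessel's inequality gives $\sum_j\langle A_j,D_\gamma\rangle^2\le\|D_\gamma\|_F^2$. Doob's inequality now yields
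$$\sum_{j\le\sigma}\ \max_{j\le t\le\sigma}\langle A_j,\bar\phi-\phi(\alpha_{<t})\rangle^2=\frac\tau p\,O_P(T/p+r)=o_P(r).\tag{16}$$
This implies (a).

**(b)** Write $\delta_j=\beta_j-\hat\beta_j$ and $e_t=\sum_{j\le t\wedge\sigma}\delta_j^2$. Divide the rounds into a fixed number $J$ of blocks of length at most $\lceil T/J\rceil$. We show inductively that $e_t=o_P(s_*)$ at the end of each block.

Choose a deterministic $k=o(s_*)$ such that $k\gg r^2+\log s_*$ and the error before the current block is $o_P(k)$. Suppose that $e_t$ first exceeds $k$ at an index $t\le\sigma$ in this block. By (16), outside an event of vanishing probability,
$$\sum_{j\text{ in the block},\ j\le t}\langle A_j,S-\bar\phi\rangle^2\ge k/2.\tag{17}$$

Define a reference law $\mathbb Q$ by three changes to this modality:

- the path $\mathbf Y$ has no drift on $[0,\bar s/s_m]$;
- given the path, $P\sim\nu_{\bar C}$, with the uniform law used if $\bar C$ is not positive definite;
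- $z_j=\hat\beta_ju+h_j$, as long as $\|\alpha_{<j}\|^2\le\bar s$.

Consider the likelihood ratio $d\mathbb P/d\mathbb Q$ for the factors, the path and the answers before round $t$. By Lemma 3(a), its logarithm is at most
$$r\ell/2+\sum_{j<t}\big(\delta_j\langle z_j-\beta_ju,u\rangle+\delta_j^2/2\big).$$
Under $\mathbb P$, Lemma 2(b) gives $r\ell=O_P(r^2)$. The martingale term, stopped before the error exceeds $k$, has variance at most $k$. Thus the ratio is at most $e^k$ outside a single event of vanishing probability. We may also discard the event that $\bar C$ fails the hypotheses of Lemma 3(b).

Under $\mathbb Q$, the queries are independent of $P$ given the path. Moreover,
$$S-\bar\phi=\frac d{\sqrt2}\Big(P-\frac rp\bar C\Big),\qquad\frac{d^2}{p^2}=\frac N{ps_m}\le\frac K{s_*}.$$
With failure probability at most $e^{-2k}$, Lemma 3(b) bounds the sum in (17) by $Kk(1/J+o(1))$. The constant $K$ does not depend on $J$. For large fixed $J$, the original event therefore has probability at most $o(1)+Te^{-k}\to0$.

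**(c)** Change the third part of $\mathbb Q$ to $z_j\sim\mathcal N(0,I+\bar buu^\top)$. Maximizing over $z_j$ shows that its likelihood ratio is at most $\sqrt{1+\bar b}\,e^{\beta_j^2/(2\bar b)}$. The product over $j<\sigma$ is at most $N^T$.

Choose $r^2+T\log N\ll k\ll r\sqrt p$, which is possible by (3) and the hypothesis. The same change of measure gives, with high probability,
$$\sum_{j\le\sigma}\langle A_j,S-\bar\phi\rangle^2\le Kd^2k^2/p^2=o(\tau).$$
Finally, (5) gives $\sum_m\|\bar\phi_m\|_F^2=F(\bar s)+o_P(s_*)$. ∎

#### Proof of Theorem 2(b)

Let $s^\dagger$ maximize $s-F(s)$, so that $s^\dagger\ge\Delta s_*$. Choose
$$\bar s=s^\dagger-\Delta s_*/2,\qquad\bar b=F(\bar s)+\Delta s_*/4.$$
Then $\bar s-\bar b\ge\Delta s_*/4$, so (13) holds. Lemma 5(c) gives (14). ∎

#### Proof of Theorem 1(b)

Let $\Theta(s)=s_0+F'(s_0)(s-s_0)$, and choose
$$\bar s=s_*-\epsilon T_*/4,\qquad\bar b=\Theta(\bar s)+\epsilon T_*/4.$$
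The function $s-\Theta(s)$ has slope at most 1 and equals $T_*$ at $s_*$. Hence $\bar s-\bar b\ge(1-\epsilon/2)T_*$, and (13) holds. Suppose that (14) fails, and pass to a subsequence on which its probability is bounded below.

**Step 1: A set of possible correlations.** Consider the record $\omega$ of the first $n$ rounds. It determines $w_1,\dots,w_n$, the map $\phi$ on $\mathbb R^n$, and $\Pi_{n+1}$.

Let $Z$ have columns $z_{m,j}/\sqrt N$, and put $\tilde L=(w_1,\dots,w_n)^\top Z$. Form $L$ by retaining the entries of $\tilde L$ in row $t$ and column $(m,j)$ only when $j\le t$. For $n=\sigma-1$,
$$\|Z^\top Z-I\|=o_P(1),\qquad\|\tilde L-L\|=o_P(1).\tag{18}$$
The first bound holds because $Mn+\|\beta_{\le n}\|^2=o(N)$. For the second, the discarded entries are $\alpha_t\beta_{m,j}/N+\langle w_t,h_{m,j}\rangle/\sqrt N$ with $j>t$. The first terms have total Frobenius norm $O(s_*/N)$. The second terms form part of an array of independent $\mathcal N(0,1/N)$ variables, whose norm is $O_P(\sqrt{T/N})$.

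Choose a deterministic $\zeta\to0$ sufficiently slowly. Call $\omega$ *regular* if the resolvents defining $\phi$ are positive definite, the error in (15) is at most $\zeta\sqrt{s_*}$, and the errors in (18) are at most $\zeta$.

For regular $\omega$, let $\Omega_\omega$ consist of the $a\in\mathbb R^n$ such that $\|a\|^2\le\bar s$ and
$$\max_{t\le n}\|\hat\beta_{\le t}(a)-\Pi_t\phi(a_{<t})\|\le\zeta\sqrt{s_*},\qquad\|\Pi_{n+1}\phi(a)\|^2\ge\bar b-\zeta s_*.\tag{19}$$
For other records let $\Omega_\omega$ be empty. By Lemma 5(a,b), with probability bounded below, the record at $n=\sigma-1$ satisfies $\alpha_{\le n}\in\Omega_\omega$.

**Step 2: Some $\Omega_\omega$ has substantial Gaussian mass.** In this step, $\alpha$, $\beta$ and $\hat\beta$ are restricted to the first $n$ rounds. Relative to uniform factors and pure-noise answers, the density of the factors and record is
$$\Big(\prod_m\mathcal L_m\Big)\exp\big(\sqrt N\langle Z\beta,u\rangle-\|\beta\|^2/2\big).$$
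Here $\mathcal L_m$ is the likelihood in Lemma 3(a), evaluated at $\sum_j\alpha_jY_{m,j}/\sqrt{s_m}$ with $\gamma=\|\alpha\|^2/s_m$.

With high probability, replacing $\beta$ by $\hat\beta$ changes the exponent by $o(s_*)$. This follows from Lemma 5(b) and Cauchy–Schwarz, since $\|\sqrt NZ^\top u\|=O_P(\sqrt{s_*})$. By Lemmas 2(b) and 3(a), each $\mathcal L_m$ is at most $e^{o(s_*)}$ times a probability density in $P_m$ determined by $(u,\omega)$. Integrating out the $P_m$ gives
$$\sum_{n<T}\mathbb E_\omega\mathbb E_u\Big[\mathbf 1_{\Omega_\omega}(\alpha)\,e^{\sqrt N\langle Z\hat\beta(\alpha),u\rangle-\|\hat\beta(\alpha)\|^2/2}\Big]\ge e^{-o(s_*)},\tag{20}$$
where $\omega$ is a pure-noise record and $u$ is independent and uniform.

The integrand depends on at most $k=(M+1)T$ orthonormal coordinates of $\sqrt Nu$. Their density is
$$\frac{\Gamma(N/2)}{(\pi N)^{k/2}\Gamma((N-k)/2)}\big(1-\|x\|^2/N\big)_+^{(N-k-2)/2}.$$
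This is at most $e^{(k+2)^2/(2N)}=e^{o(s_*)}$ times the standard Gaussian density. We may therefore replace $\sqrt Nu$ by a standard Gaussian vector.

Integrating its component orthogonal to the $w_t$ turns the exponent in (20) into
$$\langle\alpha,\tilde L\hat\beta\rangle+\tfrac12\big(\|Z\hat\beta\|^2-\|\tilde L\hat\beta\|^2-\|\hat\beta\|^2\big)=\langle\alpha,L\hat\beta\rangle-\tfrac12\|L\hat\beta\|^2+o(s_*).$$
We used (18) and the bound $\|\hat\beta\|^2\le Ks_*$ on $\Omega_\omega$.

Put $\xi(a)=a-L\hat\beta(a)$. Since $T=e^{o(s_*)}$, some $n$ and some regular record satisfy
$$\int_{\Omega_\omega}(2\pi)^{-n/2}e^{-\|\xi(a)\|^2/2}\,da\ge e^{-o(s_*)}.$$
Fix this record, and normalize the integrand to a probability measure $\mu_0$ on $\Omega_\omega$.

The difference $\xi_t(a)-a_t$ depends only on $a_{<t}$. Thus $\xi$ is injective with Jacobian 1. Under $\mu_0$, its density is at most $e^{o(s_*)}$ relative to the standard Gaussian law.

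**Step 3: Tilt to a concentrated measure.** Let $\Lambda=s_*^{1/4}$. Choose $v$ maximizing
$$\log\mathbb E_{\mu_0}e^{\langle v,a\rangle}-\Lambda\|v\|^2/2,$$
and put $d\mu\propto e^{\langle v,a\rangle}d\mu_0$.

The mean of $\mu$ is $\bar a=\Lambda v$, so $\|v\|\le\sqrt{s_*}/\Lambda$ and $d\mu/d\mu_0\le e^{2s_*/\Lambda}$. The law of $\xi$ therefore still has relative entropy $o(s_*)$ from the standard Gaussian. Consequently,
$$\|\mathbb E_\mu\xi\|^2=o(s_*).\tag{21}$$

Global optimality of $v$ gives $\mathbb E_\mu e^{\langle x,a-\bar a\rangle}\le e^{\Lambda\|x\|^2/2}$ for every $x$. Let $a,b$ be independent with law $\mu$, and put $\bar q_t=\|\bar a_{\le t}\|^2$. Decompose $\langle a_{\le t},b_{\le t}\rangle-\bar q_t$ as $\langle(a-\bar a)_{\le t},b_{\le t}\rangle+\langle\bar a_{\le t},(b-\bar a)_{\le t}\rangle$. This gives
$$\big\|\langle a_{\le t},b_{\le t}\rangle-\bar q_t\big\|_{L^4}\le K\sqrt{\Lambda s_*}\qquad(t\le n).\tag{22}$$

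**Step 4: The mean cannot pass $s_0$.** We have $a_{\le t}=\xi_{\le t}+L_t\hat\beta_{\le t}(a)$, where $L_t$ is a submatrix of $L$ and $\|L_t\|\le1+o(1)$. Take expectations and use (19) and (21):
$$\sqrt{\bar q_t}\le\|\mathbb E_\mu\phi(a_{<t})\|+o(\sqrt{s_*}).$$
By (15) and (22), $\|\mathbb E_\mu\phi(a_{<t})\|^2=F(\bar q_{t-1})+o(s_*)$. Hence, uniformly in $t$,
$$\bar q_t\le F(\bar q_{t-1})+o(s_*),\qquad\bar q_0=0.$$
For every sufficiently small fixed $\delta>0$, concavity of $s-F(s)$ gives
$$F(s_0+\delta s_*)\le s_0+\delta s_*-\delta\Delta s_*.$$
Induction thus keeps $\bar q_t\le s_0+\delta s_*$ for all $t$, without accumulating the errors. We conclude that $q:=\bar q_n\le s_0+o(s_*)$.

**Step 5: Few queries capture only the tangent.** The quantity $\mathbb E_\mu\|\Pi_{n+1}\phi(a)\|^2$ is at most the sum of the $M(n+1)$ largest eigenvalues of $\mathbb E_\mu[\phi(a)\otimes\phi(a)]$. Its nonzero eigenvalues are those of the kernel $\langle\phi(a),\phi(b)\rangle$ on $L^2(\mu)$.

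By (15) and Taylor's theorem, this kernel equals
$$\big(F(q)-qF'(q)\big)+F'(q)\langle a,b\rangle+\mathcal R(a,b),$$
where $|\mathcal R(a,b)|\le K(\langle a,b\rangle-q)^2/s_*+\zeta\sqrt{s_*}$.

By (22), the Hilbert–Schmidt norm of $\mathcal R$ is at most $K\Lambda+\zeta\sqrt{s_*}=o(\sqrt{s_*})$. Its $M(n+1)$ largest singular values therefore sum to $o(s_*)$.

The linear kernel is positive semidefinite, with trace at most $F'(q)\bar s$. The constant kernel has rank at most one. Its value is at least $-o(s_*)$, because $F(s)-sF'(s)$ is decreasing for $s\ge0$ and positive at $s_0$. Subadditivity of sums of leading singular values gives
$$\mathbb E_\mu\|\Pi_{n+1}\phi(a)\|^2\le F(q)+F'(q)(\bar s-q)+o(s_*)\le\Theta(\bar s)+o(s_*).$$
The last inequality uses Step 4 and the fact that the tangent value increases with $q\le\bar s$.

But (19) bounds the left side below by $\Theta(\bar s)+\epsilon T_*/4-o(s_*)$. Since $T_*\ge\Delta s_*$, this is a contradiction. Thus (14) holds. ∎
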